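# Adaptive Iterative Soft-Thresholding with an Arbitrary Strategy: Convergence Forces Uniqueness and an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive ISTA recomputes its threshold from the current iterate, usually as an estimate of the noise level. For the median absolute deviation (MAD), Feng and Selesnick proved local convergence and showed that fixed points need not be unique. We determine what a different thresholding strategy could improve. One quadratic inequality characterizes the continuous strategies with unique fixed points, and also the strategies that always converge in the usual step size range. For continuous, monotone, scale equivariant strategies, convergence forces the inequality even when only small steps are allowed, apart from outputs with fewer than three nonzero entries. Hence every nontrivial strategy of this kind that preserves a noiseless 3-sparse vector has periodic orbits at arbitrarily small step sizes. A convergent strategy must use a regularization parameter at least proportional to the $\ell_1$ norm of its estimate, however weak the noise. We find the asymptotically sharp constant and a convergent strategy that attains it.

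## I. Introduction

A sparse signal $x_0\in\mathbb R^N$ is commonly estimated from noisy measurements $y=Ax_0+w$ by the LASSO [2],

$$\min_x\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 .$$

The Iterative Soft-Thresholding Algorithm (ISTA) [3] solves this problem for a given $\lambda$. To avoid choosing $\lambda$, adaptive ISTA lets a *strategy* $\theta$ set the threshold at each step:

$$x^{k+1}=T\big(x^k-\mu A^T(Ax^k-y)\big),\qquad T(z)=\operatorname{soft}(z,\theta(z)).\tag{1}$$

Here $\operatorname{soft}(z,t)_i=\operatorname{sign}(z_i)(|z_i|-t)_+$ and $\mu>0$. Three strategies are standard. The $K$-sparse strategy takes the $(K+1)$-th largest $|z_i|$. The standard deviation strategy takes $\alpha\|z\|_2/\sqrt N$. The MAD strategy takes $\gamma\operatorname{median}(|z|)$.

Feng and Selesnick [1] study the MAD strategy for arbitrary $A$. They show that its fixed points are LASSO solutions, that one $\gamma$ can select several values of $\lambda$, and that convergence is linear near a stable fixed point. They ask for a global convergence guarantee, and note that each strategy has so far needed its own analysis.

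For the $K$-sparse strategy, recovery is known under coherence conditions on $A$ [4], [5]. Closest in spirit to this paper, Liu and Barber [6] characterize the worst-case objective value reached by thresholding operators of fixed sparsity. Their lower bounds concern suboptimal stationary points. In the plug-and-play literature, averagedness of $T$ is sufficient for convergence when a fixed point exists [7], but some expansive denoisers also converge [8]. A large Lipschitz constant therefore does not rule out convergence at small step sizes.

We treat the strategy as the unknown and ask which strategies work for every problem. Our contributions, summarized in Table I, are as follows.

1. We characterize uniqueness of the fixed point in every step size range, and global convergence in the range $\mu\|A\|_2^2<2$, by an inequality $(C_\beta)$.
2. For regular strategies, which include the three above, we show that convergence implies uniqueness of $\lambda$ among fixed points with at least three nonzero entries. The proof constructs a periodic orbit from the Jacobian of $T$ at a single point.
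3. We prove a lower bound on the $\lambda$ selected by any convergent regular strategy. With the calibration used for compressive sensing in [1], it reads $\lambda\ge(0.47-o(1))\|A\|_2^2\|x^*\|_1/N$. An explicit strategy attains the asymptotic constant.

| Required for all problems | Strategies | Condition |
|---|---|---|
| Unique fixed point, $A$ invertible, $\mu\lVert A\rVert_2^2<\beta$ | continuous | $(C_\beta)$ is necessary and sufficient |
| Convergence, $\mu\lVert A\rVert_2^2<2$ | all | $(C_2)$ is necessary and sufficient |
| Convergence, $\mu\lVert A\rVert_2^2<\beta$ | regular | $(C_\beta)$ is necessary where three entries survive |

*Table I. Results of Theorems 1, 2 and 3. The number $\beta>0$ is arbitrary.*

## II. Properties of the Fixed Points

### A. Strategies and the Fixed Point Condition

Throughout, $N\ge3$ and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_3=e_1+e_2+e_3$.

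**Definition 1.** A *strategy* is a function $\theta:\mathbb R^N\to[0,\infty)$ that is invariant under permutations and sign changes of the entries. It is *regular* if it is continuous, nondecreasing in each $|z_i|$, and satisfies $\theta(cz)=c\theta(z)$ for $c>0$. Entry $i$ of $z$ *survives* if $|z_i|>\theta(z)$.

Capping $\theta(z)$ at $\|z\|_\infty$ leaves $T$ unchanged and preserves regularity, so we always do so. For an input $z$ we write

$$x=T(z),\qquad v=z-x,\qquad u=\|x\|_1,\qquad \theta=\theta(z)=\|v\|_\infty ,$$

and we use primes for a second input $z'$. Since $\langle x,v\rangle=u\theta$, Hölder's inequality gives

$$\langle x-x',v-v'\rangle\ge(u-u')(\theta-\theta'),\tag{2}$$

with equality only if $\langle x,v'\rangle=u\theta'$.

Put $G=\mu A^TA$ and $h=\mu A^Ty$. Then (1) reads

$$z^k=(I-G)x^k+h,\qquad x^{k+1}=T(z^k).$$

Every pair $(G,h)$ with $G\succ0$ arises from an invertible $A$ and some $y$. At a fixed point, $h-Gx=v\in\theta\,\partial\|x\|_1$. So, as in [1], a fixed point is a LASSO solution, with $\lambda=\theta/\mu$.

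### B. Uniqueness of the Fixed Points

The central condition of this paper is

$$\beta\,(u-u')(\theta'-\theta)\le\|v-v'\|^2.\tag{$C_\beta$}$$

By (2), it implies

$$\beta\langle x-x',v-v'\rangle+\|v-v'\|^2\ge0,\tag{3}$$

which is known as comonotonicity [10].

Our counterexamples use the following strict form of an interpolation theorem of Bousselmi, Hendrickx and Glineur [9, Theorem 3.3].

**Lemma 1.** *Let $X,Y\in\mathbb R^{N\times j}$. Suppose that $S=X^TY$ is symmetric and $\beta S-Y^TY\succ0$. Then $X$ has full column rank, and $GX=Y$ for some symmetric $G$ with $0\prec G\prec\beta I$.*

*Proof.* We have $S\succ0$, which gives the rank. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(X)^\perp$, and put $G=YS^{-1}Y^T+\varepsilon\Pi$. Then $GX=Y$. The first term is positive semidefinite, and is positive definite on $\operatorname{range}(X)$, so $G\succ0$. That term has norm $\|S^{-1/2}Y^TYS^{-1/2}\|<\beta$. A small $\varepsilon>0$ therefore works. ∎

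**Theorem 1.** *For a continuous strategy and $\beta>0$, the following are equivalent.*

*(a) Iteration (1) has exactly one fixed point whenever $A$ is invertible and $\mu\|A\|^2<\beta$.*

*(b) $(C_\beta)$ holds for all $z,z'$.*

*In that case, for every $A$ and $y$ with $\mu\|A\|^2<\beta$, all fixed points have the same $\lambda$.*

*Proof.* For $G\succ0$ and $t\ge0$, let $x_t$ minimize $\frac12x^TGx-h^Tx+t\|x\|_1$. Set

$$\phi(t)=\theta\big((I-G)x_t+h\big)-t .$$

The function $\phi$ is continuous and $\phi(0)\ge0$. It tends to $-\infty$, since $x_t=0$ for large $t$. Each zero of $\phi$ gives a fixed point, so a fixed point exists. Different zeros give different fixed points, because a fixed point determines its threshold.

Assume (b), and let $A$ be arbitrary. Two fixed points satisfy $v-v'=-G(x-x')$. Then (3) gives

$$(x-x')^TG(\beta I-G)(x-x')\le0 .$$

Hence $G(x-x')=0$, so $v=v'$ and $\theta=\theta'$. This proves (a) and the last assertion.

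Assume (a). Consider pairs $(\xi,\eta)$ with $\langle\xi,\eta\rangle=\|\xi\|_1\|\eta\|_\infty$. Write $(\xi,\eta)\to(\xi',\eta')$ if $\|\eta\|_\infty<\|\eta'\|_\infty$ and

$$\beta\langle\xi'-\xi,\eta'-\eta\rangle+\|\eta'-\eta\|^2<0.\tag{4}$$

We claim that in this case

$$\theta(\xi+\eta)\le\|\eta\|_\infty\quad\Longrightarrow\quad\theta(\xi'+\eta')<\|\eta'\|_\infty.\tag{5}$$

Lemma 1 gives $0\prec G\prec\beta I$ with $G(\xi'-\xi)=\eta-\eta'$. Put $h=\eta+G\xi=\eta'+G\xi'$. Then $\xi=x_t$ and $\xi'=x_{t'}$ for $t=\|\eta\|_\infty$ and $t'=\|\eta'\|_\infty$. If (5) failed, we would have $\phi(t)\le0\le\phi(t')$. So $\phi$ would vanish both in $[0,t]$ and in $[t',\infty)$, contrary to (a).

Now suppose that $(C_\beta)$ fails for $z,z'$. We may assume $\theta<\theta'$, and then $u>u'$. Replace both inputs by their absolute values in decreasing order. This preserves $u,u',\theta,\theta'$ and does not increase $\|v-v'\|$. Now $v_1=\theta$ and $v'_1=\theta'$. For small $\varepsilon>0$,

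$$(x,v)\to\big((u-\varepsilon)e_1,\ v+\varepsilon^2\mathbf 1\big)\to\big((u'+\varepsilon)e_1,\ v'-\varepsilon^2\mathbf 1\big)\to(x',v').$$

Indeed, the left side of (4) equals $-\beta\varepsilon^3+N\varepsilon^4$ for the first and last arrows. For the middle arrow it tends to $\beta(u'-u)(\theta'-\theta)+\|v-v'\|^2<0$. Three applications of (5) give $\theta(z')<\theta'$, a contradiction. ∎

### C. A Family of Strategies

For $a,b>0$ and $z\ne0$, let $\theta_{a,b}(z)$ be the root $t>0$ of

$$t=a\|z-\operatorname{soft}(z,t)\|+b\|\operatorname{soft}(z,t)\|_1,\tag{6}$$

capped at $\|z\|_\infty$. Set $\theta_{a,b}(0)=0$. The limiting case $b=0$ is the scale equation of Huber's Proposal 2 [11]. The case $a=0$ gives the proximal map of a squared $\ell_1$ norm [12].

**Lemma 2.** *The strategy $\theta_{a,b}$ is well defined and regular. It satisfies $(C_\beta)$ for all $z,z'$ with $\beta=4b/a^2$.*

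*Proof.* Divide (6) by $t$. The right side becomes a continuous function of $z/t$ that is nondecreasing in each $|z_i|$. It decreases strictly from $\infty$ to $0$ as $t$ grows. This gives a unique root, and regularity.

We always have $\theta\le a\|v\|+bu$, with equality if $u>0$. Condition $(C_\beta)$ only needs checking when $\theta'>\theta$ and $\delta=u-u'>0$. In that case $\theta'-\theta\le a\|v-v'\|-b\delta$, so

$$\beta\delta(\theta'-\theta)\le\beta a\delta\|v-v'\|-\tfrac14(\beta a\delta)^2\le\|v-v'\|^2.\qquad∎$$

## III. Convergence Analysis of Adaptive ISTA

**Definition 2.** A strategy is *$\beta$-convergent* if (1) converges for all $A,y,x^0$ and $\mu$ with $\mu\|A\|^2<\beta$. It is *$\beta$-acyclic* if (1) has no nonconstant periodic orbit when $A$ is invertible and $\mu\|A\|^2<\beta$.

Every $\beta$-convergent strategy is $\beta$-acyclic. Our necessary conditions use only the weaker property.

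### A. The Full Step Size Range

**Theorem 2.** *For any strategy, the following are equivalent: (a) it is 2-convergent; (b) it is 2-acyclic; (c) $T$ is nonexpansive; (d) $(C_2)$ holds for all $z,z'$.*

*Proof.* Clearly (a) implies (b).

Suppose that (c) fails, so $\|x-x'\|>\|z-z'\|$ for some inputs. Put $X=x-x'$ and $Y=X+z-z'$. Then $2X^TY-Y^TY=\|x-x'\|^2-\|z-z'\|^2>0$. Lemma 1 gives $0\prec G\prec2I$ with $(I-G)(x-x')=z'-z$. With $h=z'-(I-G)x$, the iteration exchanges $x$ and $x'$. Thus (b) implies (c).

If (c) holds, then $\theta(z)=\|z-T(z)\|_\infty$ is continuous, and (1) is a contraction when $0\prec G\prec2I$. Theorem 1 gives (d).

Assume (d). By (2),

$$\|z-z'\|^2-\|x-x'\|^2\ge2(u-u')(\theta-\theta')+\|v-v'\|^2\ge0,\tag{7}$$

so $T$ is nonexpansive. Let $\mu\|A\|^2<2$. Since $h\in\operatorname{range}(G)$, we can write $h=G\hat x$.

We first find a fixed point. With $G+\varepsilon I$ in place of $G$ and $\varepsilon>0$ small, the iteration is a contraction. For some $t\ge0$, its fixed point $x_\varepsilon$ minimizes

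$$\tfrac12(x-\hat x)^TG(x-\hat x)+\tfrac\varepsilon2\|x\|^2+t\|x\|_1 .$$

Comparison with $\hat x$ gives $\|x_\varepsilon\|\le\|\hat x\|_1$. A limit point $x^*$ as $\varepsilon\to0$ is a fixed point of (1). Let $z^*,v^*,u^*,\theta^*$ be the associated quantities.

Nonexpansiveness gives

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(x^k-x^*)^TG(2I-G)(x^k-x^*).$$

So the set $\Omega$ of limit points of $(x^k)$ is nonempty, compact and mapped into itself. Its points lie in $x^*+\ker G$, all at the same distance from $x^*$.

Take $\bar x\in\Omega$. Its successor is $x=T(z)$ with $z=\bar x+v^*$, and $\|x-x^*\|=\|z-z^*\|$. Hence equality holds throughout (7) for $z,z^*$. In particular, $\langle x,v^*\rangle=u\theta^*$. Since $v^*\in\operatorname{range}(G)$, we also have $\langle x,v^*\rangle=\langle x^*,v^*\rangle=u^*\theta^*$.

If $\theta^*>0$, then $u=u^*$. Equality in (7) gives $v=v^*$, and so $x=\bar x$. If $\theta^*=0$, then $x$ is a soft-thresholding of $\bar x$. Choosing $\bar x$ of least $\ell_1$ norm in $\Omega$ again gives $x=\bar x$.

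Thus $\Omega$ contains a fixed point. The distance from $x^k$ to it is nonincreasing, and therefore tends to zero. This proves (a). ∎

### B. Small Step Sizes

Smaller steps do enlarge the class of acyclic strategies, so Theorem 2 does not settle this case.

**Proposition 1.** *Let $a^2N\le\frac12$, $0<\beta\le1$ and $b=\beta a^2/2$. With the strategy $\theta_{a,b}$, iteration (1) converges whenever $A$ is invertible and $\mu\|A\|^2<\beta$. For fixed $a$ and small $\beta$, its operator $T$ is not nonexpansive.*

*Proof.* The cap is inactive, so $\theta=a\|v\|+bu$ for every input. Let $x^*$ be a fixed point. At step $k$, write $v=z^k-x^{k+1}=\theta s$ with $s\in\partial\|x^{k+1}\|_1$, and put

$$\eta=v-v^*,\qquad c=-G(x^k-x^*),\qquad\delta=x^k-x^{k+1}=\eta-c .$$

The convex function $V(x)=a\|v^*\|\|x\|_1+\frac b2\|x\|_1^2-\langle v^*,x\rangle$ is bounded below. At $x^{k+1}$ it has the subgradient $\eta-\rho$, where $\rho=a(\|v\|-\|v^*\|)s$ satisfies $\|\rho\|^2\le\frac12\|\eta\|^2$. With $D_k=V(x^k)-V(x^{k+1})$, we get

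$$\|\eta\|^2=\|c\|^2+2\langle\eta,\delta\rangle-\|\delta\|^2\le\|c\|^2+2D_k+\|\rho\|^2 .$$

Hence $\|\eta\|^2\le2\|c\|^2+4D_k$. By Lemma 2, inequality (3) holds with $2\beta$ in place of $\beta$. Together with $G^2\preceq\beta G$, this gives

$$\begin{aligned}\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2&\le-(2/\beta-1)\|c\|^2+(1/\beta-1)\|\eta\|^2\\&\le-\|c\|^2+4(1/\beta-1)D_k .\end{aligned}$$

Summing over $k$ shows that $G(x^k-x^*)\to0$, so $x^k\to x^*$.

For the last assertion, take $v=e_1$ and $v'=(1+\varepsilon)\mathbf 1$. These come from the inputs $v+ue_1$ and $v'+u'e_1$, where $bu=1-a$ and $bu'=(1+\varepsilon)(1-a\sqrt N)$. For a small fixed $\varepsilon>0$, we have $u-u'\to\infty$ as $\beta\to0$. So $(C_2)$ fails, and Theorem 2 applies. ∎

From now on the strategy is regular. If $z>0$ and $(1-\delta)z\le z'\le(1+\delta)z$ with $0<\delta<1$, then $|\theta'-\theta|\le\delta\theta$. So $\theta$ and $T$ are locally Lipschitz on the open positive orthant.

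Let $\mathcal O$ be the open set of positive vectors with at least three survivors. Call $z\in\mathcal O$ a *smooth point* if $\theta$ and $T$ are differentiable there. By Rademacher's theorem, almost every point of $\mathcal O$ is smooth.

At a smooth point, let $\mathcal I$ be the set of survivors, $s$ its indicator vector, and $g=\nabla\theta(z)\ge0$. For $i\notin\mathcal I$, the function $T_i$ has a local minimum at $z$. The Jacobian of $T$ is therefore

$$J=\operatorname{diag}(s)-sg^T .$$

Define the quadratic form

$$Q(\zeta)=\beta\langle J\zeta,\zeta-J\zeta\rangle+\|\zeta-J\zeta\|^2 .$$

The next lemma is the main step. It begins by perturbing a Jordan block into a rotation, as in the classical 1:1 resonance [13]. A fixed point argument then takes the place of the smoothness that bifurcation theory would need.

**Lemma 3.** *If $Q$ takes a negative value at some smooth point, then the strategy is not $\beta$-acyclic.*

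*Proof.* *Step 1: preliminary choices.* The vectors $g$ and $s$ are linearly independent. Otherwise $g=cs$, and Euler's identity $\langle g,z\rangle=\theta$ gives $0\le c|\mathcal I|\le1$. Then $J$ is symmetric with spectrum in $[0,1]$, and $Q\ge0$.

Since $|\mathcal I|\ge3$, there is a unit vector $d$ supported on $\mathcal I$ and orthogonal to $s$ and $g$. It satisfies

$$Jd=J^Td=d .$$

Adding a multiple of $d$ to $\zeta$ does not change $Q(\zeta)$, so there is $\zeta_0\perp d$ with $Q(\zeta_0)<0$.

The form $\zeta^TJ\zeta$ is not identically zero on $d^\perp$, since it equals $\|\zeta\|^2$ for $\zeta$ supported on $\mathcal I$ and orthogonal to $s$ and $d$. After a small perturbation, we may thus assume $\zeta_0^TJ\zeta_0\ne0$. Put

$$\zeta_1=\zeta_0-d,\qquad n=(J^T-J)\zeta_1=\langle g,\zeta_1\rangle s-\langle s,\zeta_1\rangle g .$$

We have $\langle J\zeta,\zeta-J\zeta\rangle=\langle g,\zeta\rangle\langle s,J\zeta\rangle$, so $Q(\zeta_1)<0$ forces $\langle g,\zeta_1\rangle\neq0$. Hence $n\ne0$. Also $n\perp d$.

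*Step 2: a periodic orbit of the linearization.* For real parameters $\tau,m,\omega$, let

$$\zeta_2=\tau n+md,\qquad Z=[\zeta_1\ \ \zeta_2],\qquad R=\begin{bmatrix}\cos\omega&1\\-\sin^2\omega&\cos\omega\end{bmatrix}.$$

Put $X=JZ$, $Y=X-ZR$ and $S=X^TY$. At $\omega=0$, the matrix

$$Y=-\big[(I-J)\zeta_1\quad \tau(I-J)n+\zeta_1\big]$$

does not depend on $m$, and

$$S_{12}-S_{21}=\tau\|n\|^2-\zeta_1^TJ\zeta_1 .$$

Choose $\tau$ to make $S$ symmetric. Since $d^TY=[0\ \ 1]$, the only entry of $S$ that depends on $m$ is $S_{22}=m+\text{const}$. Moreover,

$$(\beta S-Y^TY)_{11}=-Q(\zeta_1)>0,\qquad\det(Z^TJZ)=m^2\zeta_0^TJ\zeta_0+O(m).$$

Fix $m$ so large that $\beta S-Y^TY\succ0$ and $Z^TJZ$ is invertible.

By the implicit function theorem, for small $\omega$ we can adjust $\tau$ to keep $S$ symmetric while preserving these two properties. Fix such an $\omega=2\pi/p$, with $p\ge3$ an integer, and let $\nu=e^{i\omega}$. The eigenvalues of $R$ are $\nu$ and $\bar\nu$, so $R^p=I$. Lemma 1 gives $0\prec G\prec\beta I$ with $GX=Y$. Equivalently,

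$$LZ=ZR,\qquad L=(I-G)J.\tag{8}$$

We may assume that no other $p$-th root of unity is an eigenvalue of $L$. To see this, let $W=ZR$. The matrix $X^TW=X^TX-S=(Z^TJZ)^TR$ is symmetric and invertible. So

$$G_1=I-W(X^TW)^{-1}W^T$$

is symmetric and satisfies $G_1X=Y$. The matrix $(I-G_1)J$ has rank two, so its eigenvalues are $\nu,\bar\nu$ and $0$. For any other $p$-th root $\nu'$, the polynomial $\det(\nu'I-L)$ is therefore not identically zero on the line through $G$ and $G_1$. Move $G$ slightly along this line.

*Step 3: nondegeneracy.* For symmetric $G'$ and $\zeta\in\mathbb R^N$, define

$$F(G',\zeta)=\big((I-G')J\big)^p\zeta-\zeta .$$

By (8), $F(G,\zeta_1)=0$. We claim that the derivative of $F$ at this point is onto.

Let $\ell\in\mathbb R^N$ be orthogonal to its range. Variation of $\zeta$ gives $\ell^TL^p=\ell^T$. By Step 2, $\ell=f+\bar f$ with $f^TL=\nu f^T$. Write also $\zeta_1=\psi+\bar\psi$, where $\psi$ is in the complex column span of $Z$ and $L\psi=\nu\psi$. Put $\xi=J\psi$. Since $X$ has rank two, $\xi$ and $\bar\xi$ are linearly independent.

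Variation of $G$ in a symmetric direction $E$ gives

$$0=\sum_{k=0}^{p-1}\ell^TL^{p-1-k}EJL^k\zeta_1=p\big(\bar\nu f^TE\xi+\nu\bar f^TE\bar\xi\big).$$

The cross terms vanish because $\sum_k\nu^{2k}=0$. By linearity, the identity holds for complex symmetric $E$ too.

Take $E=\chi\chi^T$, with $\chi\in\mathbb C^N$ in the hyperplane $\chi^T\bar\xi=0$. Then $(\chi^Tf)(\chi^T\xi)=0$. The second factor is not identically zero on that hyperplane, so the first is. Thus $f$ is a multiple of $\bar\xi$.

If $f\ne0$, then $\bar\xi^T(I-G)J=\nu\bar\xi^T$. Since $G$ is symmetric and $(I-G)\bar\xi=\bar\nu\bar\psi$, this reads

$$\bar\nu\,\bar\psi^TJ=\nu\,\bar\psi^TJ^T .$$

Multiplying by $d$ gives $(\bar\nu-\nu)\bar\psi^Td=0$. But $\nu$ is not real, and $2\operatorname{Re}(\psi^Td)=\zeta_1^Td=-1$. So $f=0$ and $\ell=0$, which proves the claim.

*Step 4: a periodic orbit of the algorithm.* By Step 3, there are a closed ball $B\subset\mathbb R^N$ centered at $0$ and a continuous map $\Gamma$ on $B$ with $F\circ\Gamma=\mathrm{id}$ and $\Gamma(0)=(G,\zeta_1)$. By (8), $L\zeta_1\ne\zeta_1$. Shrink $B$ so that every $(G',\zeta)\in\Gamma(B)$ satisfies $0\prec G'\prec\beta I$ and $(I-G')J\zeta\ne\zeta$.

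Let $z$ be our smooth point, and define

$$\Phi_{\varepsilon,G'}(\zeta)=(I-G')\frac{T(z+\varepsilon\zeta)-T(z)}{\varepsilon},\qquad F_\varepsilon(G',\zeta)=\Phi_{\varepsilon,G'}^{\,p}(\zeta)-\zeta,$$

where the power denotes iteration. These maps are continuous. As $\varepsilon\to0$, they tend to $(I-G')J\zeta$ and $F$, uniformly on bounded sets.

For small $\varepsilon$, the map $\mathrm{id}-F_\varepsilon\circ\Gamma$ therefore sends $B$ into itself. Brouwer's theorem gives $(G',\zeta)\in\Gamma(B)$ with $F_\varepsilon(G',\zeta)=0$. By compactness of $\Gamma(B)$, we also have $\Phi_{\varepsilon,G'}(\zeta)\ne\zeta$ for small $\varepsilon$.

Finally, set $h=z-(I-G')T(z)$. In the coordinates $z^k=z+\varepsilon\zeta^k$, the algorithm with data $(G',h)$ is $\zeta^{k+1}=\Phi_{\varepsilon,G'}(\zeta^k)$. It thus has a nonconstant periodic orbit. ∎

We now turn the local condition $Q\ge0$ into a global one.

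**Lemma 4.** *Suppose that $Q\ge0$ at every smooth point.*

*(a) Let $z\in\mathcal O$, and let $\tilde x\ge0$ be supported on the survivors of $z$ with $\|\tilde x\|_1=u$. Then $\theta(v+\tilde x)=\theta(z)$.*

*(b) If $z$ and $z'$ each have at least three survivors and $\theta<\theta'$, then*

$$\beta(u-u')(\theta'-\theta)\le\min\{\|v-v'\|^2,\ \|v'\|^2\}.\tag{9}$$

*Proof.* We use a standard fact about locally Lipschitz functions. An almost-everywhere bound on a directional derivative in an open set bounds the increment along every segment of that direction in the set.

At a smooth point and for $t>0$, let $\mathcal K_t$ be the convex set of $\zeta$ satisfying

$$\beta t\sum_{i\in\mathcal I}(\zeta_i-t)+|\mathcal I|t^2+\sum_{i\notin\mathcal I}\zeta_i^2<0 .$$

On the hyperplane $\langle g,\zeta\rangle=t$, the left side equals $Q(\zeta)$. So $\mathcal K_t$ misses this hyperplane. It contains $-Cs$ for large $C$, and $g\ge0$. Hence

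$$\langle g,\zeta\rangle<t\quad\text{for all }\zeta\in\mathcal K_t.\tag{10}$$

If $d$ is supported on $\mathcal I$ and has zero sum, then $\mathcal K_t$ is invariant under adding any multiple of $d$. So (10) forces $\langle g,d\rangle=0$.

(a) Put $d=\tilde x-x$. Suppose $\theta(z+\tau d)=\theta(z)$ for some $\tau\in[0,1)$. Every survivor of $z$ then survives in a neighborhood of $z+\tau d$, so $\theta$ is locally constant in direction $d$. The set of such $\tau$ is thus open and closed in $[0,1)$, and it contains $0$. Let $\tau\to1$.

(b) Suppose that (9) fails. After sorting absolute values, we have

$$\beta(u-u')(\theta'-\theta)>\|(v'-v)_+\|^2.\tag{11}$$

This is an open condition, so we may take $z,z'>0$. By (a), we may also take $x=\frac u3\mathbf 1_3$ and $x'=\frac{u'}3\mathbf 1_3$.

Next we remove ties with the threshold. For large $C$, the vector $\zeta=\mathbf 1-C\mathbf 1_3$ lies in $\mathcal K_{1/2}$ whenever $\mathcal I\supseteq\{1,2,3\}$. By (10), $\theta(z-\varepsilon\zeta)\ge\theta-\varepsilon/2$ for small $\varepsilon>0$. The entries of $z-\varepsilon\zeta$ after the third are at most $\theta-\varepsilon$. We perturb both inputs in this way. Then (11) still holds, and in each input all entries after the third are strictly below the threshold.

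Let $\tilde z=\min(v,v')+\frac u3\mathbf 1_3$, with the minimum taken entrywise. For $\tau\in[0,1]$, put

$$z_\tau=(1-\tau)\tilde z+\tau z',\qquad t_\tau=(1-\tau)\theta+\tau\theta',\qquad\phi(\tau)=\theta(z_\tau)-t_\tau .$$

Since $\tilde z\le z$, we have $\phi(0)\le0$. Also $\phi(1)=0$.

The first three entries of $z_\tau$ exceed $t_\tau$, and the others are strictly below it. So if $\phi(\tau)=0$, then $\mathcal I=\{1,2,3\}$ in a neighborhood of $z_\tau$. For this $\mathcal I$, inequality (11) says that $z'-\tilde z\in\mathcal K_t$ with $t=\theta'-\theta$. The same holds for a slightly smaller $t$.

By (10), $\phi$ is strictly decreasing near each of its zeros. It is therefore positive just before $\tau=1$. But a continuous function that starts at $\phi(0)\le0$ and decreases near each zero can never become positive. This contradiction proves (b). ∎

**Theorem 3.** *Let $\beta>0$, and let the strategy be regular and $\beta$-acyclic. Then $(C_\beta)$ holds for all $z,z'$ with at least three survivors each. For every $A$ and $y$ with $\mu\|A\|^2<\beta$, all fixed points with at least three nonzero entries have the same $\lambda$.*

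*Proof.* Lemmas 3 and 4 give the first claim. The uniqueness argument in Theorem 1 uses $(C_\beta)$ only at the two fixed points, so it gives the second. ∎

**Remark 1.** In [1], non-uniqueness is regarded as mostly harmless, because the competing values of $\lambda$ are close in experiments. By Theorem 3, two different values at such fixed points, however close, already imply that the strategy cycles on some problem in the same step size range.

## IV. The Error Floor

### A. The Lower Bound

The strategy $\theta=0$ converges, so a lower bound must assume that the strategy removes some noise. We express this through a *calibration vector* $z^\circ$, which has $\theta(z^\circ)=1$ and at least three survivors. Define

$$u^\circ=\|\operatorname{soft}(z^\circ,1)\|_1,\qquad r=\|z^\circ-\operatorname{soft}(z^\circ,1)\|,\qquad\kappa_\beta=\Big(r+\sqrt{r^2+\beta u^\circ}\Big)^{-2}.$$

**Theorem 4.** *Let a regular strategy have calibration vector $z^\circ$. Suppose that it is $\beta$-acyclic, or that it has the uniqueness property of Theorem 1. Then every $z$ with at least three survivors satisfies*

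$$\theta(z)\ge\beta\kappa_\beta\|T(z)\|_1.\tag{12}$$

*For every $A$ and $y$ with $\mu\|A\|^2<\beta$, each fixed point $x^*$ with $K\ge3$ nonzero entries satisfies*

$$\lambda\ge\kappa_\beta\|A\|^2\|x^*\|_1.\tag{13}$$

*If moreover $y=Ax_0$ and $A\neq0$, then $\|x^*-x_0\|\ge\kappa_\beta\sqrt K\,\|x^*\|_1$.*

*Proof.* We have $Q\ge0$ at every smooth point. Under the first hypothesis this is Lemma 3. Under the second it follows by differentiating (3).

Put $q=\sqrt{r^2+\beta u^\circ}$ and $\sigma=\beta u/(q(q+r))$. Direct computation gives

$$u-\sigma u^\circ=\frac{ur}q,\qquad\sigma-\beta\kappa_\beta u=\frac{\beta ur}{q(q+r)^2}.$$

If $\theta<\beta\kappa_\beta u$, then $\sigma>\theta$ and

$$\beta(u-\sigma u^\circ)(\sigma-\theta)>\frac{\beta^2u^2r^2}{q^2(q+r)^2}=\sigma^2r^2 .$$

This contradicts (9) for $z'=\sigma z^\circ$, and so proves (12). Inequality (13) follows from $\lambda=\theta/\mu$.

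In the noiseless case, $A^TA(x_0-x^*)$ has at least $K$ entries of magnitude $\lambda$. Hence $\|A\|^2\|x^*-x_0\|\ge\lambda\sqrt K$, and (13) gives the last claim. ∎

**Corollary 1.** *Let a regular strategy be not identically zero, and let $T(z)=z$ for some $z$ with at least three nonzero entries. Then for every $\beta>0$, iteration (1) has a nonconstant periodic orbit on some problem with $A$ invertible and $\mu\|A\|^2<\beta$.*

*This covers the MAD strategy for $N\ge7$ and the $K$-sparse strategy for $3\le K<N$. The same conclusion holds for the standard deviation strategy when $0<3\alpha^2<N$.*

*Proof.* Monotonicity and homogeneity give $\theta(\mathbf 1)>0$. For small $\varepsilon>0$, the vector $|z|+\varepsilon\mathbf 1$ therefore has a positive threshold and at least three survivors. Rescale it to obtain a calibration vector. Since $\theta(z)=0$, inequality (12) fails for every $\beta$. For the MAD and $K$-sparse strategies, take $z=\mathbf 1_3$.

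For the standard deviation strategy, $\mathbf 1_3+\varepsilon\mathbf 1$ lies in $\mathcal O$ for small $\varepsilon$. Moving a little mass between its first two entries increases the threshold. This violates Lemma 4(a), so Lemma 3 applies. ∎

**Remark 2.** Suppose that a sequence of strategies satisfies $\theta(w)\to\alpha>0$ in probability for $w\sim\mathcal N(0,I_N)$. Take $z^\circ=w/\theta(w)$, and put $m_1=\mathbb E(|w_1|-\alpha)_+$ and $m_2=\mathbb E\min(w_1^2,\alpha^2)$. By the law of large numbers,

$$N\kappa_2\to\frac{\alpha^2}{\big(\sqrt{m_2}+\sqrt{m_2+2\alpha m_1}\big)^2}\quad\text{in probability}.$$

The choice $\gamma=1.2\times1.4826$ in [1] corresponds to $\alpha=1.2$. Then $m_1\approx0.1122$ and $m_2\approx0.6352$, and the limit is about $0.471$.

### B. A Strategy That Attains the Bound

Since $\kappa_\beta\ge\kappa_2$ for $\beta\le2$, bound (13) holds with $\kappa_2$ in every such step size range. This constant is asymptotically sharp.

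**Proposition 2.** *Let $z^\circ$ have at least three entries of magnitude greater than $1$. Put $a=2\sqrt{\kappa_\beta}$ and $b=\beta\kappa_\beta$. Then $\theta_{a,b}$ has calibration vector $z^\circ$ and the uniqueness property of Theorem 1. For $\beta=2$, it is 2-convergent. If $z$ has $K$ nonzero entries and $4K\kappa_\beta<1$, then*

$$\theta_{a,b}(z)\le\frac{\beta\kappa_\beta}{1-2\sqrt{K\kappa_\beta}}\,\|T(z)\|_1.\tag{14}$$

*Proof.* With $q$ as above,

$$ar+bu^\circ=\frac{2r}{q+r}+\frac{q-r}{q+r}=1,$$

so $\theta_{a,b}(z^\circ)=1$. Since $4b/a^2=\beta$, Lemma 2 and Theorems 1 and 2 give uniqueness and convergence. Finally, (14) follows from $\theta\le a\|v\|+bu$ and $\|v\|\le\sqrt K\theta$. ∎

To compare with (13), take $\beta=2$, $A=I$ and $y=\mathbf 1_3$, and suppose $12\kappa_2<1$. At the fixed point, $z$ is a positive multiple of $\mathbf 1_3$, and (14) shows that its three nonzero entries survive. As $\mu\uparrow2$, the bounds (13) and (14) agree up to the factor $(1-2\sqrt{3\kappa_2})^{-1}$. Under the calibration of Remark 2, this factor is $1+O(N^{-1/2})$.

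## V. Conclusion & Future Work

Without assumptions on $A$, the local convergence result of [1] cannot be made global by shrinking the step size range. Nor can it be made global by replacing the MAD with another nonzero regular estimator that vanishes on noiseless sparse signals. Convergence forces uniqueness, and it forces a threshold that grows with the signal. The strategy (6) converges for every $A$ with asymptotically the smallest possible growth.

These are worst-case results. The matrices in Lemma 3 depend on $\beta$ and may be ill conditioned, and we do not show that the periodic orbits are attracting. The results also concern only thresholds computed from the current input $z^k$. Algorithms for the square-root LASSO [14], [15] use $\|y-Ax^k\|$ and lie outside this class.

Two questions remain open.

1. For $\beta<2$, does $(C_\beta)$ imply convergence for regular strategies? At present, (12) is known to be asymptotically sharp for every $\beta$ under uniqueness, but only for $\beta=2$ under convergence.
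2. Which strategies converge at small step sizes for all convolution matrices, or for all matrices of a given condition number?
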